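\documentclass[a4paper,11pt]{amsproc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newtheorem*{thmthree}{Theorem 3}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Occ}{\mathsf{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Bp}{\mathcal{B}_{\mathrm{prop}}}
\newcommand{\J}{\bar{\mathcal{J}}}
\newcommand{\Br}{\mathsf{Br}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1 (#2).}}

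\title[Risk-averse MP-MFGs without set-valued analysis]{Fixing the Adversary's Domain: A Short Existence Proof for Risk-Averse Multi-Population Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91A16, 49N80, 47H10, 90C31}
\keywords{Mean-field games, risk aversion, Brouwer's theorem, radial retraction.}

\begin{document}

\begin{abstract}
In a risk-averse multi-population mean-field game, each population guards against all feasible flows of the others that lie near their nominal flows. Jeloka, Ganguly and Tsiotras recently proved that such a game has an equilibrium. Their proof uses set-valued analysis, because the ambiguity set moves with the unknown flow. We remove this difficulty by a change of variables: the adversary picks any feasible flow, and an explicit retraction pulls it into the ambiguity set. The worst case is then a minimum over a fixed compact set, and existence follows in under a page from Brouwer's theorem. The proof covers every ambiguity radius and all continuous rewards, with or without entropy regularization. As a supplement, we shorten the proof of the accompanying contraction theorems by an exchange property of polyhedra.
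\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean-field games (MFGs) describe a large group of agents by one representative agent and the distribution of the group \cite{HMC06,LL07}. In a multi-population game (MP-MFG) there are several groups, and each plans against a forecast of the others. Jeloka, Ganguly and Tsiotras \cite{JGT26} let each population distrust its forecast and maximize its worst-case reward over the feasible flows within distance $\eps$ of it. Their basic result, \cite[Theorem 1]{JGT26}, is that this \emph{risk-averse} game has an equilibrium for every $\eps\in[0,1]$. The purpose of this note is to prove that theorem more simply.

The original proof first shows that the reachable sets and the ambiguity sets are polytopes, and then takes nine steps. It proves that the ambiguity correspondence has a closed graph, is upper hemicontinuous, and is lower hemicontinuous. It then applies Berge's maximum theorem twice, and finally Kakutani's theorem. Our proof uses none of these ingredients.

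\textbf{A motivating example.} Suppose that an opposing population can place any fraction $v\in[0,1]$ of its agents in the first of two states, and that its nominal fraction is $m$. The worst case of a continuous reward $r(v)$ is its minimum over $[m-\eps,m+\eps]\cap[0,1]$, an interval that moves with $m$. The same number is
\[
\min_{v\in[0,1]} r\bigl(\operatorname{median}\{m-\eps,\,v,\,m+\eps\}\bigr).
\]
Here the domain is fixed, and continuity in $m$ is evident. The substitution may destroy convexity of the adversary's problem, but an existence proof has no use for that convexity. We make the same substitution for whole flows.

\textbf{Contributions.} The note contains the following.
\begin{enumerate}[label=\textup{(Cont-\alph*)},leftmargin=*]
\item We prove the existence theorem \cite[Theorem 1]{JGT26} from elementary compactness and Brouwer's theorem, without any set-valued map. The Lipschitz hypothesis on the rewards is weakened to continuity.
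\item A few more lines give the entropy-regularized existence theorem \cite[Theorem 2]{JGT26}.
\item Independently, we prove the two contraction theorems \cite[Theorems 3 and 4]{JGT26} together. One exchange lemma replaces the active-set analysis of a parametric quadratic program, Danskin's theorem, and a passage to the limit in the inner regularization.
\end{enumerate}
The body gives the model and informal statements; the precise statements and all proofs of theorems are in the appendices. We do not revisit the fictitious-play theorem of \cite{JGT26}.

\textbf{Related Work.} Kakutani's theorem is the usual route to existence in finite MFGs \cite{CK21} and in robust games \cite{AB06}. Apart from \cite{JGT26}, the closest works are those on strategically robust games \cite{LFB25,FLB26}, where the ambiguity set is also centered at the equilibrium. Their existence proofs likewise combine hemicontinuity, Berge's theorem and a set-valued fixed-point theorem. They also obtain inner problems with fixed domains, by duality, and use these to compute equilibria.

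Our tools are classical. Parametrizing a moving set by a continuous single-valued map is a standard device \cite[Chapter 9]{AF90}. Shrinking a flow toward the nominal one already occurs in the proof of lower hemicontinuity in \cite[Appendix D]{JGT26}, where it is applied along a sequence and compared with \cite[Proposition 3.1]{NSS23}. Our observation is that, used once as a change of variables, it makes the whole analysis of the correspondence unnecessary. The fixed-point step is the finite-cover argument of Nikaid\^o and Isoda \cite{NI55}, which we give in full. The exchange lemma adapts the sign-cone decomposition of Cook, Gerards, Schrijver and Tardos \cite{CGST86}; see \cite{GV85,HS90} for such decompositions with separable convex costs. The idea of deriving contraction from strong concavity, and strong concavity from Pinsker's inequality on path space, is taken from \cite{JGT26}, which builds on \cite{NJG17}.

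\section{Preliminaries: MP-MFGs}\label{sec:prelim}

\textbf{Notation.} We put $[M]:=\{1,\dots,M\}$ and write $\Prob(E)$ for the simplex of probability vectors on a finite set $E$. Total variation distance is $d_{\mathrm{TV}}(p,p'):=\frac12\|p-p'\|_1$. Logarithms are natural, and a logarithm multiplied by a zero weight contributes zero. A superscript $-j$ omits the $j$th component of a profile.

\textbf{Setting and MP-MFGs.} The model is that of \cite{JGT26}.
\begin{enumerate}[label=\textup{(D-\alph*)},leftmargin=*]
\item There are $M$ populations, a finite horizon $T$, and nonempty finite sets $\X$ of states and $\U$ of actions.
\item Population $j$ has an initial law $\mu_0^j\in\Prob(\X)$ and transition kernels $f_t^j(\cdot|x,u)\in\Prob(\X)$ for $0\le t<T$.
\item Its policies $\pi^j\in\Pi^j$ are the families $\pi_t^j(\cdot|x)\in\Prob(\U)$, where $x\in\X$ and $0\le t<T$. We put $\Pi:=\prod_j\Pi^j$.
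\end{enumerate}

\textbf{Mean-field.} A policy $\pi^j$ generates the flow $\Bp^j(\pi^j)=(\mu_t^j)_{t=0}^T$ through
\begin{equation}\label{eq:flow}
\mu_{t+1}^j(y)=\sum_{x,u}\mu_t^j(x)\,\pi_t^j(u|x)\,f_t^j(y|x,u).
\end{equation}
Let $\M^j:=\Bp^j(\Pi^j)$ be the set of \emph{feasible flows}, and let $\M:=\prod_j\M^j$.

\textbf{Reward.} Population $j$ has rewards $r_t^j:\X\times\Prob(\X)^M\to\R$ for $0\le t\le T$. We list its own distribution first among the mean-field arguments.

\begin{assumption}\label{as:cont}
Every function $r_t^j(x,\cdot)$ is continuous.
\end{assumption}

\textbf{Occupation measure.} Let $\Occ^j$ consist of the nonnegative arrays $o^j=((\xi_t)_{t\le T},(\eta_t)_{t<T})$ that solve the linear system
\begin{equation}\label{eq:occ}
\xi_0=\mu_0^j,\qquad \xi_t(x)=\sum_u\eta_t(x,u),\qquad \xi_{t+1}(y)=\sum_{x,u}\eta_t(x,u)f_t^j(y|x,u)\qquad(t<T).
\end{equation}
Put $\Occ:=\prod_j\Occ^j$, and write $\xi(\cdot)$ for the linear map that extracts the state flows.

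We recall why these arrays represent policies. A policy $\pi^j$ with flow $\xi$ gives a solution with $\eta_t(x,u)=\xi_t(x)\pi^j_t(u|x)$. Conversely, given a solution, set $\pi^j_t(u|x)=\eta_t(x,u)/\xi_t(x)$ when $\xi_t(x)>0$, and use any action distribution otherwise. Then $\eta_t(x,u)=\xi_t(x)\pi^j_t(u|x)$ in both cases, so \eqref{eq:occ} becomes \eqref{eq:flow} and $\pi^j$ generates the solution. In particular, all entries of a solution are probabilities. Hence $\Occ^j$ and its linear image $\M^j=\xi(\Occ^j)$ are \emph{nonempty, compact and convex}.

\section{Risk-Averse MP-MFGs}

For $\mu\in\M$ and $\eps\in[0,1]$, the \textbf{ambiguity set} of population $j$ is
\begin{equation}\label{eq:amb}
\W_j(\mu,\eps):=\prod_{k\ne j}\Bigl\{\nu^k\in\M^k \;\Big|\; d_{\mathrm{TV}}(\nu_t^k,\mu_t^k)\le\eps\ \text{ for } 0\le t\le T\Bigr\}.
\end{equation}
In \cite{JGT26} feasibility is expressed one step at a time: $\nu_0^k=\mu_0^k$, and for each $t$ some decision rule carries $\nu_t^k$ to $\nu_{t+1}^k$. These rules together form a policy, so the two definitions agree.

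\begin{definition}[Risk-averse payoff and equilibrium \cite{JGT26}]\label{def:eq}
The risk-averse payoff of $\pi^j\in\Pi^j$ against $\mu\in\M$ is
\[
\J_j(\pi^j;\mu):=\inf_{\nu^{-j}\in\W_j(\mu,\eps)}\E^{\pi^j}\Bigl[\sum_{t=0}^T r_t^j(x_t^j,\mu_t^j,\nu_t^{-j})\Bigr].
\]
We call $(\pi^\star,\mu^\star)\in\Pi\times\M$ a risk-averse multi-population mean-field equilibrium (RA-MP-MFE) when each $\pi^{j,\star}$ generates $\mu^{j,\star}$ and maximizes $\J_j(\cdot\,;\mu^\star)$ over $\Pi^j$.
\end{definition}

If $\pi^j$ has occupation measure $z^j$ and flow $\zeta^j=\xi(z^j)$, and if $\mu=\xi(o)$, then $\J_j(\pi^j;\mu)$ equals
\begin{equation}\label{eq:Phi}
\Phi_j(z^j;o):=\inf_{\nu^{-j}\in\W_j(\mu,\eps)}\ \sum_{t,x}\zeta_t^j(x)\,r_t^j(x,\mu_t^j,\nu_t^{-j}).
\end{equation}

\begin{theorem}[Existence (informal)]\label{thm:main}
With continuous rewards, an RA-MP-MFE exists at every ambiguity radius.
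\end{theorem}

Appendices \ref{app:amb} and \ref{app:main} contain the proof.

\section{Entropy Regularization}

\begin{definition}[Regularized equilibrium \cite{JGT26}]
Let $\beta>0$. An entropy-regularized RA-MP-MFE is defined as in Definition \ref{def:eq}, with the payoff
\[
\J_{j,\beta}(\pi^j;\mu):=\J_j(\pi^j;\mu)+\beta\,\E^{\pi^j}\Bigl[-\sum_{t<T}\log\pi_t^j(u_t^j|x_t^j)\Bigr].
\]
\end{definition}

When $\pi^j$ has occupation measure $z^j=(\zeta,\eta)$, the last expectation is
\begin{equation}\label{eq:H}
H(z^j):=-\sum_{t<T}\sum_{x,u}\eta_t(x,u)\log\frac{\eta_t(x,u)}{\zeta_t(x)}.
\end{equation}

\begin{theorem}[Regularized existence (informal)]\label{thm:ent}
With continuous rewards, an entropy-regularized RA-MP-MFE exists at every ambiguity radius and every $\beta>0$.
\end{theorem}

The proof is in Appendix \ref{app:ent}.

\subsection{Contractivity}
For contraction we use the two structural hypotheses of \cite{JGT26}.

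\begin{assumption}\label{as:split}
The rewards split as $r_t^j(x,p,\nu^{-j})=a_t^j(x,\nu^{-j})+b_t^j(x,p)$, with $a_t^j$ bounded and $\|b_t^j(\cdot,p)-b_t^j(\cdot,p')\|_\infty\le\ell_{j,t}\|p-p'\|_1$. Put $L_j:=\sum_{t=1}^T\ell_{j,t}$.
\end{assumption}

\begin{assumption}\label{as:affine}
There are vectors $c_t^j$ and matrices $A_t^{j,k}$ with $a_t^j(\cdot,\nu^{-j})=c_t^j+\sum_{k\ne j}A_t^{j,k}\nu^k$. Put $L_j^a:=\sum_{t=1}^T\sum_{k\ne j}\max_{x,y}|A_t^{j,k}(x,y)|$.
\end{assumption}

Let $\|(\xi,\eta)\|_{\occ}$ be the largest of the numbers $\|\xi_t\|_1$ and $\|\eta_t\|_1$, and let $\|o\|_{\occ,\infty}:=\max_j\|o^j\|_{\occ}$. For $\sigma\ge0$, in the notation of \eqref{eq:Phi}, set
\[
\Phi_{j,\beta}^\sigma(z^j;o):=\inf_{\nu^{-j}\in\W_j(\mu,\eps)}\Bigl[\sum_{t,x}\zeta_t^j(x)\,r_t^j(x,\mu_t^j,\nu_t^{-j})+\frac\sigma2\|\nu^{-j}\|_2^2\Bigr]+\beta H(z^j).
\]
Write $\Br_{j,\beta}^\sigma(o)$ for its maximizer over $\Occ^j$, which will turn out to be unique, and put $\Br_\beta^\sigma:=(\Br_{j,\beta}^\sigma)_{j\in[M]}$. The case $\sigma=0$ is the entropy-regularized game. Since the payoff depends on $o$ only through $\xi(o)$, the formula $\Gamma_\beta(\xi(o)):=\xi(\Br_\beta^0(o))$ defines a map on $\M$.

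\begin{theorem}[Contractivity (informal)]\label{thm:contr}
Let Assumption \ref{as:split} hold and let $\beta$ be large. Then $\Br_\beta^0$ is a contraction for $\eps=1$. If Assumption \ref{as:affine} also holds, then at any fixed $\eps$ the maps $\Br_\beta^\sigma$ are contractions, uniformly in $\sigma\ge0$. In both cases the iterates of $\Gamma_\beta$ converge to the unique equilibrium flow.
\end{theorem}

The constants and the proof are in Appendix \ref{app:contr}.

\section{Conclusion}

Existence of a risk-averse equilibrium rests on one geometric fact: the ambiguity set is the part of a compact convex set that lies in a norm ball centered in that set. A radial retraction therefore fixes the adversary's domain, and Brouwer's theorem applies. Polyhedrality enters only in the contraction estimate, through an exchange between two worst-case flows. As in \cite{JGT26}, the constant in that estimate is a maximum over a large finite family, and useful bounds on it remain to be found.

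\appendix

\section{Technical summary and a roadmap}

\begin{enumerate}[label=\textup{(Res-\alph*)},leftmargin=*]
\item \emph{Main theorem.} Lemma \ref{lem:retract} gives Theorem \ref{thm:main}, and the same proof gives Theorem \ref{thm:ent}. The one non-elementary input is \emph{Brouwer's theorem}: a continuous map of a nonempty compact convex subset of $\R^n$ into itself has a fixed point.
\item \emph{Supplement.} Lemmas \ref{lem:strong} and \ref{lem:exchange} give Theorem \ref{thm:contr}. They play no part in the existence proofs. Here we also use Banach's contraction principle and three textbook facts. The first is Pinsker's inequality $\KL(P\|Q)\ge\frac12\|P-Q\|_1^2$ \cite[Lemma 11.6.1]{CT06}. The others are that polyhedral cones are finitely generated and that linear images of polyhedra are polyhedra \cite[Theorems 19.1 and 19.3]{Roc70}.
\end{enumerate}
No result of \cite{JGT26} is assumed.

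\section{Ambiguity set}\label{app:amb}

Equip $(\R^{\X})^{T+1}$ with the norm $\|v\|:=\max_t\frac12\|v_t\|_1$. For $\mu,\nu\in\M$, define a profile $\rho(\mu,\nu)$ by
\begin{equation}\label{eq:rho}
\rho(\mu,\nu)^k:=\mu^k+\frac{\eps}{\max\{\eps,\|\nu^k-\mu^k\|\}}\,(\nu^k-\mu^k),\qquad k\in[M],
\end{equation}
if $\eps>0$, and by $\rho(\mu,\nu):=\mu$ if $\eps=0$.

\begin{lemma}[A fixed domain]\label{lem:retract}
For fixed $\eps$, the map $\rho$ is continuous on $\M\times\M$, and
\[
\W_j(\mu,\eps)=\{\rho(\mu,\nu)^{-j}\mid\nu\in\M\}\qquad\text{for all }\mu\in\M,\ j\in[M].
\]
\end{lemma}

\begin{proof}
For $\eps=0$ both sets are $\{\mu^{-j}\}$ and continuity is clear. For $\eps>0$ the denominator in \eqref{eq:rho} is at least $\eps$, so $\rho$ is continuous. The point $\rho(\mu,\nu)^k$ lies on the segment from $\mu^k$ to $\nu^k$, hence in the convex set $\M^k$, and its distance from $\mu^k$ is at most $\eps$. This proves $\supseteq$. If $\|\nu^k-\mu^k\|\le\eps$, then $\rho(\mu,\nu)^k=\nu^k$. This proves $\subseteq$.
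\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{thmone}[Existence of an RA-MP-MFE]
Let Assumption \ref{as:cont} hold and let $\eps\in[0,1]$. There is a pair $(\pi^\star,\mu^\star)\in\Pi\times\M$ such that, for all $j\in[M]$ and $\pi^j\in\Pi^j$,
\[
\mu^{j,\star}=\Bp^j(\pi^{j,\star})\qquad\text{and}\qquad \J_j(\pi^j;\mu^\star)\le\J_j(\pi^{j,\star};\mu^\star).
\]
\end{thmone}

\begin{proof}
There are three steps.

\step{1}{The payoff} By Lemma \ref{lem:retract}, with $\zeta^j=\xi(z^j)$ and $\mu=\xi(o)$,
\[
\Phi_j(z^j;o)=\min_{\nu\in\M}\ \sum_{t,x}\zeta_t^j(x)\,r_t^j\bigl(x,\mu_t^j,\rho(\mu,\nu)_t^{-j}\bigr).
\]
The sum is a continuous function of $(z^j,o,\nu)$ on the compact set $\Occ^j\times\Occ\times\M$, so it is uniformly continuous. The minima of two functions on the same set differ by at most their uniform distance. Hence $\Phi_j$ is continuous. It is also concave in $z^j$, as a minimum of linear functions. Therefore the total gain
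\[
G(z,o):=\sum_{j=1}^M\bigl[\Phi_j(z^j;o)-\Phi_j(o^j;o)\bigr]
\]
is continuous on $\Occ\times\Occ$, is concave in $z$, and satisfies $G(o,o)=0$.

\step{2}{A profile without gain} We claim that some $o^\star\in\Occ$ satisfies $G(z,o^\star)\le0$ for all $z\in\Occ$. Following \cite{NI55}, suppose not. Then the relatively open sets $\{o\mid G(z,o)>0\}$, $z\in\Occ$, cover $\Occ$, and finitely many points $z_1,\dots,z_n$ already give a cover. The continuous weights $g_i(o):=\max\{G(z_i,o),0\}$ thus have a positive sum everywhere, and
\[
o\longmapsto\frac{\sum_i g_i(o)\,z_i}{\sum_i g_i(o)}
\]
maps $\Occ$ continuously into itself. By Brouwer's theorem it has a fixed point $o$. Concavity gives the contradiction
\[
0=G(o,o)\ \ge\ \frac{\sum_i g_i(o)\,G(z_i,o)}{\sum_i g_i(o)}=\frac{\sum_i g_i(o)^2}{\sum_i g_i(o)}>0.
\]

\step{3}{The equilibrium} Let $\pi^\star$ generate $o^\star$, as in Section \ref{sec:prelim}. Its flow is $\mu^\star:=\xi(o^\star)$. Given $j$ and $\pi^j$, form $z$ from $o^\star$ by replacing the $j$th component with the occupation measure of $\pi^j$. Then
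\[
\J_j(\pi^j;\mu^\star)-\J_j(\pi^{j,\star};\mu^\star)=G(z,o^\star)\le0.\qedhere
\]
\end{proof}

\begin{remark}[Different radii]
Population $j$ may use its own radius $\eps_{jk}\ge0$ for each opponent $k$, with no change in the proof. Radius zero keeps the nominal flow of $k$. This covers risk aversion toward a subset of the populations, as in \cite[Remark 1]{JGT26}.
\end{remark}

\section{Proof of Theorem \ref{thm:ent}}\label{app:ent}

\begin{thmtwo}[Existence of a regularized RA-MP-MFE]
For every $\beta>0$, Theorem \ref{thm:main} remains true with $\J_{j,\beta}$ in place of $\J_j$.
\end{thmtwo}

\begin{proof}
For $z^j=(\zeta,\eta)\in\Occ^j$, with all sums over $t<T$,
\begin{align*}
H(z^j)&=\sum_{t,x}\zeta_t(x)\log\zeta_t(x)-\sum_{t,x,u}\eta_t(x,u)\log\eta_t(x,u)\\
&=\inf_{\pi}\Bigl[-\sum_{t,x,u}\eta_t(x,u)\log\pi_t(u|x)\Bigr].
\end{align*}
The infimum is over strictly positive policies, and the second equality expresses the nonnegativity of relative entropy. The first formula shows that $H$ is continuous, and the second that it is concave. So Appendix \ref{app:main} applies with $\Phi_j(z^j;o)+\beta H(z^j)$ in place of $\Phi_j(z^j;o)$.
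\end{proof}

\section{Proof of Theorem \ref{thm:contr}}\label{app:contr}

The first lemma is the estimate of \cite[Lemma 2]{JGT26}. By working directly with a mixture we avoid derivatives and the separate treatment of the boundary.

\begin{lemma}[Strong concavity]\label{lem:strong}
Let $z,\bar z\in\Occ^j$, $0<\lambda<1$ and $m:=\lambda z+(1-\lambda)\bar z$. Then
\[
H(m)-\lambda H(z)-(1-\lambda)H(\bar z)\ge\tfrac12\lambda(1-\lambda)\|z-\bar z\|_{\occ}^2.
\]
\end{lemma}

\begin{proof}
Let $\pi,\bar\pi,\hat\pi$ generate $z,\bar z,m$, and let $P,\bar P,\hat P$ be the laws of their state--action paths. Write $\eta,\bar\eta$ for the state--action parts of $z,\bar z$. That of $m$ is $\lambda\eta+(1-\lambda)\bar\eta$, so $\hat\pi>0$ wherever $\eta$ or $\bar\eta$ is positive. By \eqref{eq:H}, the left side equals
\[
\lambda\sum_{t,x,u}\eta\log\frac{\pi}{\hat\pi}+(1-\lambda)\sum_{t,x,u}\bar\eta\log\frac{\bar\pi}{\hat\pi}
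=\lambda\,\KL(P\|\hat P)+(1-\lambda)\,\KL(\bar P\|\hat P),
\]
because the initial law and the kernels cancel in the likelihood ratios. Passing to marginals does not increase $\ell^1$ distances. By Pinsker's inequality the last expression is therefore at least
\[
\tfrac{\lambda}{2}\|z-m\|_{\occ}^2+\tfrac{1-\lambda}{2}\|\bar z-m\|_{\occ}^2=\tfrac12\lambda(1-\lambda)\|z-\bar z\|_{\occ}^2.\qedhere
\]
\end{proof}

The second lemma says that two points of a polyhedron can swap their first components, at the cost of small and \emph{opposite} changes in their second components.

\begin{lemma}[Exchange]\label{lem:exchange}
For each polyhedron $Q\subseteq\R^m\times\R^n$ there is $\kappa\ge0$ with the following property. Whenever $(\mu,\nu),(\bar\mu,\bar\nu)\in Q$, some $w\in\R^n$ satisfies
\begin{gather}
(\bar\mu,\nu+w)\in Q,\qquad(\mu,\bar\nu-w)\in Q,\qquad\|w\|_1\le\kappa\|\bar\mu-\mu\|_1,\label{eq:ex1}\\
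\|\nu+w\|_2^2+\|\bar\nu-w\|_2^2\le\|\nu\|_2^2+\|\bar\nu\|_2^2.\label{eq:ex2}
\end{gather}
\end{lemma}

\begin{proof}
List the linear forms in a finite system of inequalities defining $Q$, together with all coordinate forms. Prescribing a weak sign ($\ge0$ or $\le0$) for each listed form defines a polyhedral cone. There are finitely many such cones, and they cover $\R^m\times\R^n$. Fix finitely many generators $(v',v'')$ for each cone. Let $\kappa$ bound the ratio $\|v''\|_1/\|v'\|_1$ over all these generators with $v'\ne0$.

Put $p:=(\mu,\nu)$ and $d:=(\bar\mu-\mu,\bar\nu-\nu)$. Choose a cone containing $d$, and expand $d=\sum_i\lambda_i(v_i',v_i'')$ in its generators, with $\lambda_i\ge0$. The terms with $v_i'\ne0$ add up to a vector of the form $e=(\bar\mu-\mu,w)$. All the $v_i'$ lie in one orthant, so
\[
\|w\|_1\le\kappa\sum_i\lambda_i\|v_i'\|_1=\kappa\|\bar\mu-\mu\|_1.
\]
Both $e$ and $d-e$ lie in the cone. Hence the values of each listed form at $p+e$ and at $p+d-e$ lie between its values at $p$ and $p+d$. As $p,p+d\in Q$, both new points belong to $Q$, which completes \eqref{eq:ex1}. Finally, the right side of \eqref{eq:ex2} minus the left side is $2\langle w,\bar\nu-\nu-w\rangle$. This is nonnegative, since the two vectors lie in one orthant.
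\end{proof}

We apply the lemma to $Q_j:=\{(\mu,\nu)\mid\mu\in\M,\ \nu\in\W_j(\mu,\eps)\}$. This is a polyhedron: each $\M^k$ is a linear image of the polyhedron $\Occ^k$, and a bound on an $\ell^1$ norm amounts to finitely many linear inequalities. With $\kappa_j$ the resulting constant, put
\[
\Lambda_{j,\eps}:=\tfrac12M(T+1)\kappa_j.
\]
It does not depend on $\sigma$, $\beta$ or the rewards. Theorem 4 of \cite{JGT26} asserts the existence of such a constant; we do not compare our value with the one constructed there.

\begin{thmthree}[Contractivity]
Let $\beta>0$ and let Assumption \ref{as:split} hold. Consider either of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\eps=1$, $\sigma=0$, and $C_j:=L_j$;
\item Assumption \ref{as:affine} holds, $\eps\in[0,1]$, $\sigma\ge0$, and $C_j:=L_j+2L_j^a\Lambda_{j,\eps}$.
\end{enumerate}
Then best responses in $\Occ^j$ exist and are unique, and
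\begin{equation}\label{eq:lip}
\|\Br_{j,\beta}^\sigma(o)-\Br_{j,\beta}^\sigma(\bar o)\|_{\occ}\le\frac{C_j}{\beta}\|o-\bar o\|_{\occ,\infty}\qquad(o,\bar o\in\Occ).
\end{equation}
In case \textup{(a)} the last norm can be replaced by $\|o^j-\bar o^j\|_{\occ}$.

If $q:=\max_jC_j/\beta<1$, then $\Br_\beta^\sigma$ is a $q$-contraction with a unique fixed point $o_\sigma^\star$. From every point of $\M$, the iterates of $\Gamma_\beta$ converge to $\xi(o_0^\star)$, the unique entropy-regularized equilibrium flow. In case \textup{(b)}, with $D:=(M-1)(T+1)$,
\begin{equation}\label{eq:sigma}
\|o_\sigma^\star-o_0^\star\|_{\occ,\infty}\le\frac1{1-q}\sqrt{\frac{\sigma D}{2\beta}}.
\end{equation}
\end{thmthree}

\begin{proof}
Fix $j$ and define
\[
K(\zeta,\nu):=\sum_t\langle\zeta_t,a_t^j(\cdot,\nu_t)\rangle+\frac\sigma2\|\nu\|_2^2,\qquad h(\zeta;\mu):=\inf_{\nu\in\W_j(\mu,\eps)}K(\zeta,\nu).
\]
For $z\in\Occ^j$, $\zeta=\xi(z)$ and $\mu=\xi(o)$, we have
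\[
\Phi_{j,\beta}^\sigma(z;o)=h(\zeta;\mu)+\sum_t\langle\zeta_t,b_t^j(\cdot,\mu_t^j)\rangle+\beta H(z).
\]
The function $h(\cdot\,;\mu)$ is concave, and it is Lipschitz because $a_t^j$ is bounded. By Lemma \ref{lem:strong}, the payoff is continuous and $\beta$-strongly concave in $z$. It therefore has exactly one maximizer.

\step{1}{Comparing maximizers} Let $F,\bar F$ be two such payoffs, with maximizers $z,\bar z$. Strong concavity and $F(z)\ge F(\lambda z+(1-\lambda)\bar z)$ give $F(z)-F(\bar z)\ge\frac12\beta\lambda\|z-\bar z\|_{\occ}^2$. Let $\lambda\uparrow1$ and add the corresponding inequality for $\bar F$:
\begin{equation}\label{eq:two}
\beta\|z-\bar z\|_{\occ}^2\le F(z)-F(\bar z)+\bar F(\bar z)-\bar F(z).
\end{equation}
Take $F=\Phi_{j,\beta}^\sigma(\cdot\,;o)$ and $\bar F=\Phi_{j,\beta}^\sigma(\cdot\,;\bar o)$, and let $\zeta,\bar\zeta,\mu,\bar\mu$ be the flows of $z,\bar z,o,\bar o$. The entropy terms cancel and $\zeta_0=\bar\zeta_0$, so Assumption \ref{as:split} yields
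\begin{equation}\label{eq:cross}
\beta\|z-\bar z\|_{\occ}^2\le\Delta+L_j\|z-\bar z\|_{\occ}\|o^j-\bar o^j\|_{\occ},
\end{equation}
where
\[
\Delta:=h(\zeta;\mu)+h(\bar\zeta;\bar\mu)-h(\bar\zeta;\mu)-h(\zeta;\bar\mu).
\]
In case (a) the ambiguity set, and hence $h$, is independent of $\mu$. Thus $\Delta=0$, and the sharper form of \eqref{eq:lip} follows.

\step{2}{Exchanging worst cases} In case (b), let $\nu$ attain $h(\bar\zeta;\mu)$ and let $\bar\nu$ attain $h(\zeta;\bar\mu)$. Take $w$ from Lemma \ref{lem:exchange} for $Q_j$. Then $\bar\nu-w$ is feasible for $h(\zeta;\mu)$, and $\nu+w$ is feasible for $h(\bar\zeta;\bar\mu)$. Using \eqref{eq:ex2} to discard the quadratic terms, we get
\begin{align*}
\Delta&\le K(\zeta,\bar\nu-w)+K(\bar\zeta,\nu+w)-K(\bar\zeta,\nu)-K(\zeta,\bar\nu)\\
&\le\sum_{t=1}^T\sum_{k\ne j}\langle\bar\zeta_t-\zeta_t,A_t^{j,k}w_t^k\rangle\le L_j^a\|z-\bar z\|_{\occ}\|w\|_1.
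\end{align*}
Since $\|w\|_1\le\kappa_j\|\mu-\bar\mu\|_1\le2\Lambda_{j,\eps}\|o-\bar o\|_{\occ,\infty}$, inequality \eqref{eq:cross} gives \eqref{eq:lip}.

\step{3}{Fixed points} Let $q<1$. By Banach's principle, all iterates of $\Br_\beta^\sigma$ on the compact set $\Occ$ converge to a unique fixed point $o_\sigma^\star$. The fixed points of $\Br_\beta^0$ are exactly the occupation measures of entropy-regularized equilibria. Applying $\xi$ to the iterates of $\Br_\beta^0$ proves the statement about $\Gamma_\beta$.

In case (b), the bound $\|\nu\|_2^2\le D$ gives $0\le\Phi_{j,\beta}^\sigma-\Phi_{j,\beta}^0\le\sigma D/2$. Apply \eqref{eq:two} to these two payoffs at the same profile $o$. It shows that $\Br_\beta^\sigma(o)$ and $\Br_\beta^0(o)$ are at distance at most $\sqrt{\sigma D/(2\beta)}$. Taking $o=o_\sigma^\star$, we obtain
\[
\|o_\sigma^\star-o_0^\star\|_{\occ,\infty}\le\sqrt{\frac{\sigma D}{2\beta}}+q\,\|o_\sigma^\star-o_0^\star\|_{\occ,\infty},
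\]
which is \eqref{eq:sigma}.
\end{proof}

\end{document}
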